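# Sampled-Data Observers with Arbitrarily Large Sampling Periods for Generic Systems with $m$ Held Inputs and $m+3$ Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth nonlinear systems with $n\ge2$ states, $p$ sampled outputs and $m$ inputs that are held between sampling times. We show that if $p\ge m+3$, then any $n$ consecutive samples determine the state of a generic system, simultaneously for all sampling schedules and all input values. For compact invariant sets and compact input sets, this gives an observer with finite-time convergence and linear noise gain for all schedules with intervals in $[T_0,T]$, where $0<T_0\le T$ are arbitrary. If $p=m+2$, such an observer generically exists whenever $T$ is below the shortest period of oscillation under constant inputs. The least number of outputs that generically removes the restriction on $T$ is exactly $\min(m+3,2n+1)$, and our count of samples is optimal. All results also hold within the class of input-affine systems.

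## 1. Introduction

Most designs of nonlinear sampled-data observers come with a maximum allowable sampling period. This is the case for Zero-Order-Hold observers [15], for observers with time-varying gains [3] and for observers with inter-sample predictors [11]. Karafyllis, Ahmed-Ali and Giri [10] unified these designs by means of an output predictor that can be tuned to enlarge the allowable period. They tested it on the harmonic oscillator, because for that system no observer can tolerate all schedules of diameter $\pi$. Their example raises a question that precedes any design. When does the system itself impose a bound on the sampling period, and when is the bound only a feature of the method? Sample-based detectability conditions such as those of [12] describe what a schedule must provide, but do not say which systems meet them for all schedules.

Generic observability is the natural setting for this question. Gauthier and Kupka [7] proved that continuous-time observability is generic when $p\ge m+1$. For systems without inputs, Aeyels [2] and Takens [18] showed that $2n+1$ samples at prescribed times generically determine the state. Sauer, Yorke and Casdagli [16] gave a measure-theoretic version and discussed the obstruction caused by sampling a closed orbit at its period. Irregular sampling is covered in [17] for almost all forcing sequences, and in [8] for schedules produced by a state-dependent mechanism. Recent work treats non-uniformly sampled linear systems [14] and the loss of a linear noise gain at singular schedules [6].

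The closest results are those of Ammar and co-authors [4,5]. They proved that observability and differential observability are generic under uniform sampling with a given period when $p\ge m+2$.

An observer for uncertain schedules needs a different order of quantifiers: one system must be observable for every schedule and every input. Exceptional schedules cannot be dismissed as unlikely, since triggering rules and feedback laws make the schedule and the input depend on the system. The present work establishes the following facts for generic systems with held inputs.

(i) If $p\ge m+3$, no schedule and no input destroys observability. The required number of outputs does not grow with the state dimension.

(ii) If $p=m+2$, observability can be lost only by sampling a closed orbit at a multiple of its period.

(iii) On compact invariant sets, with bounded inputs and sampling intervals in $[T_0,T]$, the Input-to-Output Stability (IOS) estimate of [10] is attainable. Here $T$ is arbitrary in case (i), and is smaller than the shortest period in case (ii).

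(iv) If $p\le2n$, neither the number $m+3$ nor the number of samples in Theorem 2.1 can be reduced, and the assumption of held inputs cannot be dropped.

The tools of parametric transversality and of perturbation along orbits are classical [1], and the observer is of the moving-window type [13]. The new ingredient is a dimension count on the graph formed by a trajectory up to its first redundant measurement. It handles all equilibria, closed orbits and cycles created by switching the input.

Section 2 states the results, and Section 3 works out an example. The proofs are in Section 4, and Section 5 lists some open questions.

**Notation:**

* $|x|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis of $\Re^n$. Smooth means $C^\infty$, and $D$ denotes the Jacobian.
* Let $b\in\Re^n$ have a chosen non-zero coordinate $b_j$. Then $\Pi_bv\in\Re^{n-1}$ is the vector $v-(v_j/b_j)b$ with its $j$-th coordinate deleted, and $J:\Re^{n-1}\to\Re^n$ inserts a zero in position $j$. Thus $\ker\Pi_b=\mathrm{span}(b)$ and $\Pi_bJ=I$.

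## 2. Main Results

Let $n\ge2$, $m\ge0$, $p\ge1$. We consider the system

$$\dot x=f(x,u),\qquad x\in\Re^n,\ u\in\Re^m \tag{2.1}$$

$$u(t)=u_k\ \text{ for } t\in[t_k,t_{k+1}),\qquad y(t_k)=h(x(t_k))+\xi(t_k)\in\Re^p \tag{2.2}$$

where $0=t_0<t_1<\dots$ is the sampling schedule and $\xi$ is the measurement noise. The observer learns $t_k$, $u_k$ and $y(t_k)$ at time $t_k$. The solution of (2.1) with initial state $x$ and constant input $u$ is denoted by $\phi(t,x,u)$.

Throughout, $\mathcal S$ is either the space of all smooth pairs $\Sigma=(f,h)$, or its subspace in which $f$ is affine in $u$. With the topology of uniform convergence of all derivatives on compact sets, $\mathcal S$ is a separable Fréchet space.

A subset of $\mathcal S$ is called *negligible* if it is covered by countably many closed sets $Z$ with the following property: some non-zero finite-dimensional subspace of $\mathcal S$, depending on $Z$, has all its translates meeting $Z$ in sets of Lebesgue measure zero. The complement of a negligible set is residual, hence dense, and it is prevalent in the sense of [9]. *Generic* means outside a negligible set.

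A *word* of length $N$ is a sequence $w=((\tau_0,u_0),\dots,(\tau_{N-1},u_{N-1}))$ with $\tau_i>0$ and $u_i\in\Re^m$. It defines the sampled output map

$$H_w(x_0):=(h(x_0),\dots,h(x_N)),\qquad x_{i+1}:=\phi(\tau_i,x_i,u_i) \tag{2.3}$$

on the open set of all $x_0$ for which these solutions exist. A *step* $(x,\tau,u)$ is *stationary* if $f(x,u)=0$ and *moving* otherwise. It is *resonant* if it is moving and $\phi(\tau,x,u)=x$.

**Theorem 2.1:** *Let $\mathcal T\subset(0,+\infty)$ be a countable set and let $N\ge0$ be an integer with*

$$(N+1)p>2n+N(m+1). \tag{2.4}$$

*There is a negligible set $\mathcal N\subset\mathcal S$ with the following property. For every $(f,h)\notin\mathcal N$, every word $w$ of length $N$ and every $x$ in the domain of $H_w$, we have*

$$H_w^{-1}(H_w(x))=\{x\},\qquad \operatorname{rank}DH_w(x)=n \tag{2.5}$$

*in each of the following cases:*

*(a) $p\ge m+3$, or $N=0$;*

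*(b) $p=m+2$, $N\ge1$, and either the step $(x,\tau_0,u_0)$ is not resonant or $\tau_0\in\mathcal T$.*

If $p\ge m+3$, then (2.4) holds with $N=n-1$, so any $n$ consecutive samples determine the state. If $p=m+2$, then $\max(1,2n-m)$ samples suffice in the cases covered. Taking $\mathcal T$ to be a single point gives, in the present setting, the fixed-period threshold of [4,5]. The case $N=0$ requires $p\ge2n+1$ and is Whitney's theorem.

Condition (2.4) reflects a simple count: each step offers $m+1$ free parameters and imposes $p$ equations on two indistinguishable solutions. The count breaks down when the solutions revisit a point, because the equations then repeat. This is why $m+2$ outputs are not enough.

For the observer we need the following assumption.

**(H)** *$X\subset\Re^n$ and $U\subset\Re^m$ are non-empty compact sets, and $\phi(t,x,u)\in X$ for all $t\ge0$, $x\in X$, $u\in U$.*

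Let $T^*$ be the infimum of the periods of the non-constant periodic solutions in $X$ with constant input in $U$. We set $T^*=+\infty$ if there are none.

For $k\ge N$, let $w_k$ be the word of the last $N$ sampling intervals and input values, and let $Y_k=(y(t_{k-N}),\dots,y(t_k))$. The observer starts from $z_0\in X$ and runs the predictor

$$\dot z(t)=f(z(t),u(t)). \tag{2.6}$$

At each $t_k$ with $k\ge N$ it selects any

$$\hat x_k\in\arg\min_{x\in X}|H_{w_k}(x)-Y_k| \tag{2.7}$$

and resets $z(t_k)$ to the state reached from $\hat x_k$ under the word $w_k$.

**Theorem 2.2:** *Let $N$ and $\mathcal N$ be as in Theorem 2.1, and let $(f,h)\notin\mathcal N$ satisfy (H). Let $0<T_0\le T$. Suppose that $p\ge m+3$, or that $N=0$, or that $p=m+2$ and $T<T^*$. Then there is $\gamma>0$, and for every $\sigma>0$ there is $\Omega>0$, such that*

$$|z(t)-x(t)|\le\Omega\exp(-\sigma t)|z_0-x(0)|+\gamma\max_{t_k\le t}|\xi(t_k)|,\quad\text{for all }t\ge0. \tag{2.8}$$

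*This holds for all $x(0),z_0\in X$, all $u_k\in U$, all $\xi$ and all schedules with $T_0\le t_{k+1}-t_k\le T$. For $t\ge t_N$ the first term on the right can be omitted.*

The observer does not depend on $T_0$ or $T$, although $\gamma$ does. When the input is constant, in particular when $m=0$, no lower bound on the intervals is needed. One ignores each sample that arrives less than $T_0$ after the last one used, which leaves intervals in $[T_0,T+T_0]$. If $p=m+2$, one takes $T_0<T^*-T$.

Yorke [19] proved that a non-constant periodic solution of an autonomous equation with Euclidean Lipschitz constant $L$ has period at least $2\pi/L$. Hence for $p=m+2$ the explicit condition $T<2\pi/L$ suffices, where $L$ is a Lipschitz constant of $f(\cdot,u)$ on $X$ for all $u\in U$.

The next result shows that the hypotheses are sharp.

**Theorem 2.3:** *Let $p\le2n$. Each of the following holds for all systems in some non-empty open subset of $\mathcal S$, which may depend on $N$ and $T$.*

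*(i) If $p\le m+2$: Assumption (H) holds for $X=\{|x|\le2\}$, $U=\{|u|\le1\}$, and for some constant input in $U$ and some $\theta>0$, two distinct $\theta$-periodic solutions in $X$ have equal outputs at all times $k\theta$.*

*(ii) If (2.4) fails and $T>0$ is given: for some word $w$ of length $N$ with all $\tau_i<T$, two distinct states have the same image under $H_w$, and none of their steps is resonant.*

*(iii) If $m\ge1$ and $T>0$ is given: for some $T$-periodic piecewise continuous input, not required to be held, two distinct $T$-periodic solutions have equal outputs at all times $kT$.*

No estimator can converge to two distinct periodic solutions from the same data, and a non-empty open set is not negligible. Theorem 2.2 and Theorem 2.3(i) therefore answer the question of the Introduction.

**Corollary 2.4:** *The following are equivalent.*

*(1) $p\ge\min(m+3,2n+1)$.*

*(2) For a generic system, all $X,U$ satisfying (H) and all $0<T_0\le T$, there is an observer whose noiseless error tends to zero for all initial states in $X$, all held inputs in $U$ and all schedules with intervals in $[T_0,T]$.*

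## 3. Illustrative Example

Consider the nonlinear oscillator

$$\dot x_1=(1-|x|^2)x_1-x_2,\qquad \dot x_2=(1-|x|^2)x_2+x_1 \tag{3.1}$$

with $m=0$, $X=\{|x|\le2\}$, $T^*=2\pi$ and the outputs

$$h_1=x_1,\qquad h_2=(2x_1-1)x_2,\qquad h_3=(x_2-1)^2. \tag{3.2}$$

The polar angle $\vartheta$ and the quantity $q=|x|^{-2}-1$ satisfy $\dot\vartheta=1$ and $\dot q=-2q$. The line $\ell=\{x_1=1/2\}$ is given by $q=Q(\vartheta):=1+2\cos2\vartheta$ with $|\vartheta|<\pi/2$. The proof of Theorem 2.2 uses genericity only through (2.5), which we check directly.

a) *Output $h_1$.* The solutions from $(0,\pm1)$ have equal outputs at all times $k\pi$. As for the linear oscillator of [10], no observer tolerates $T=\pi$.

b) *Outputs $h_1,h_2$.* Two distinct points have equal outputs exactly when both lie on $\ell$. Their angles are then $\vartheta$ and $\vartheta+\Delta$, where $0<|\Delta|<\pi$ is conserved by the flow. Between two joint visits to $\ell$ at distance $\tau$, the vector $(Q(\vartheta),Q(\vartheta+\Delta))$ is multiplied by $\exp(-2\tau)$.

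If this vector is non-zero, the visits have distinct angles $\vartheta$. These all solve one equation $aQ(\vartheta)+bQ(\vartheta+\Delta)=0$ with $(a,b)\ne0$. The left side is a non-zero trigonometric polynomial of degree at most one in $2\vartheta$, so there are at most two visits. If the vector is zero, the points are $(1/2,\pm\sqrt3/2)$, and they return to $\ell$ together exactly at multiples of $2\pi$.

Moreover, $D(h_1,h_2)$ is singular only on $\ell$, with kernel tangent to $\ell$. The same argument, applied to the non-zero vector $(Q,dQ/d\vartheta)$, shows that a non-zero solution of the linearized equation lies in this kernel at most twice. Thus (2.8) holds with $N=2$ for every $T<2\pi$, and no observer tolerates $T=2\pi$.

c) *Outputs $h_1,h_2,h_3$.* The output map is still not injective, since it identifies the points $(1/2,1\pm a)$ for $a>0$. Their angular difference increases strictly with $a$, so a second coincidence would occur at the same two points. This is impossible because $(1/2,1+a)$ is not periodic. Also, $Dh$ loses rank only at the non-periodic point $(1/2,1)$. Hence any two samples determine the state, and (2.8) holds for every $T$.

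## 4. Proofs of Main Results

We show that a system violating (2.5) solves a set of independent equations that outnumber their unknowns.

Let $\Gamma$ be a continuous map from an open subset of $\mathcal S\times\Re^d$ to $\Re^c$ whose derivative in each fixed direction exists and is continuous. We call $d-c$ its *excess*. We call $\Gamma$ a *certificate* for $\Sigma$ if the excess is negative and there is $\zeta\in\Re^d$ such that $\Gamma(\Sigma,\zeta)=0$ and the derivative of $\Gamma$ at $(\Sigma,\zeta)$, with respect to both arguments, is onto. The change of a quantity under a *variation* always means its directional derivative.

**Lemma 4.1:** *The systems for which a given $\Gamma$ is a certificate form a negligible set.*

**Proof:** At a point $(\Sigma,\zeta)$ as above, choose a finite-dimensional subspace $\mathcal P\subset\mathcal S$ such that the derivative is onto on $\mathcal P\times\Re^d$. This remains true on a neighbourhood $\mathcal V\times C$ with $\mathcal V$ closed and $C$ compact. The projection $Z$ to $\mathcal S$ of the zeros of $\Gamma$ in $\mathcal V\times C$ is closed.

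Within each translate of $\mathcal P\times\Re^d$, these zeros lie in a $C^1$ manifold of dimension $\dim\mathcal P+d-c<\dim\mathcal P$. Hence $Z$ meets each translate of $\mathcal P$ in a null set. By separability, countably many such neighbourhoods cover all the points $(\Sigma,\zeta)$. ◁

Every map $\Gamma$ below is a smooth expression in $f$, $h$, $\phi$ and their first derivatives, so it has the required regularity. Each is specified by finitely many integers, rational numbers and elements of $\mathcal T$. Only countably many maps therefore occur.

**Lemma 4.2:** *A generic system has the following property.*

**(P)** *If $u\ne\bar u$, then $f(\cdot,\bar u)$ is not parallel to $f(\cdot,u)$ throughout any non-trivial segment of a non-constant solution with input $u$.*

**Proof:** Suppose that (P) fails along a segment starting at $x$. Choose $n+2m+1$ small positive rationals $r_i$ such that the points $q_i=\phi(r_i,x,u)$ are distinct and lie on the segment. Consider the equations $\Pi_{f(q_i,u)}f(q_i,\bar u)=0$ in the unknowns $(x,u,\bar u)$. Their excess is negative because $n\ge2$.

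Let $a$ be an affine function of the input with $a(u)=0$ and $a(\bar u)=1$. For any vector field $G$, the variation $\delta f=aG$ leaves the $q_i$ and $f(\cdot,u)$ unchanged, and changes $f(q_i,\bar u)$ by $G(q_i)$. So the derivative is onto, and Lemma 4.1 applies. ◁

We next describe trajectories that revisit a point. Consider a finite family of steps whose end points all belong to the set $S$ of their starting points. We associate with it a directed graph with vertex set $S$.

* Cut each moving step at the finitely many times at which it meets $S$. The pieces are called *arcs*. An arc $e$ is determined by its source $s_e$ and input $u_e$, and repeated arcs are counted once. It has a duration $\theta_e$, a target $s_e^+$ and an invertible matrix $\Phi_e:=D_x\phi(\theta_e,s_e,u_e)$.
* Each stationary step gives a pair $(s,u)$ with $f(s,u)=0$, called a *rest* and regarded as a loop at $s$. Repeated rests are counted once. If a point has more than two rests, we keep only two.

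Let $V$ be the number of vertices, $\beta$ the number of kept rests, and $E$ the total number of arcs and kept rests. Every vertex has an outgoing edge, so $E\ge V$. If $E=V$, every vertex has exactly one outgoing edge and no rest was discarded.

The *graph equations* are

$$\phi(\theta_e,s_e,u_e)-s_e^+=0\ \text{ for each arc},\qquad f(s,u)=0\ \text{ for each kept rest}. \tag{4.1}$$

Their unknowns are the vertices, the durations $\theta_e$ and the distinct input values. If there are at most $K$ input values, the excess is at most

$$nV+(E-\beta)+mK-nE=mK+V-\beta-(n-1)(E-V). \tag{4.2}$$

**Lemma 4.3:** *Suppose that (P) holds, and let $e$ be an arc. By variations of $f$ that vanish near $S$ and near all other arcs, one can*

*(a) change $\phi(\theta_e,s_e,u_e)$ by any vector;*

*(b) leave $\phi(\theta_e,s_e,u_e)$ unchanged and change $\Phi_e$ by $\Phi_eY$, for any matrix $Y$ with $Yf(s_e,u_e)=0$.*

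*Moreover, the derivative of (4.1) with respect to $f$ is onto.*

**Proof:** The interior of an arc is an embedded curve, since a self-intersection would force an earlier return to the source. Two distinct arcs with the same input have disjoint interiors, since flowing backwards from a common point would give them the same source. An arc with another input meets the interior of $e$ in a relatively closed set, which contains no segment by (P). Hence some interior point $\phi(t^*,s_e,u_e)$ of $e$ lies on no other arc.

Put $b=f(s_e,u_e)$ and $\Phi(t)=D_x\phi(t,s_e,u_e)$. The map $\Psi(t,\eta)=\phi(t,s_e+J\eta,u_e)$ satisfies $D\Psi(t,0)=\Phi(t)[b,J]$. It is therefore a coordinate system near $(t^*,0)$. For $a\in\Re^n$ and $Yb=0$, define an input-independent variation by

$$\delta f(\Psi(t,\eta))=\rho(t)\chi(\eta)\Phi(t)(a+YJ\eta)$$

and by zero elsewhere. Here $\rho$ is a bump function at $t^*$ with integral one, and $\chi$ is a bump function equal to one near $0$. For small supports, $\delta f$ vanishes near $S$, near the other arcs, and near the part of $e$ outside the coordinate interval.

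By variation of constants, the end point changes by

$$\Phi_e\int\Phi(t)^{-1}\delta f(\Psi(t,0))\,dt=\Phi_ea,$$

which proves (a). If $a=0$, then $\delta f$ vanishes on $e$. Since $Yb=0$, we also have $D\delta f(\Psi(t,0))\Phi(t)=\rho(t)\Phi(t)Y$. Thus $\Phi_e$ changes by

$$\Phi_e\int\Phi(t)^{-1}D\delta f(\Psi(t,0))\Phi(t)\,dt=\Phi_eY,$$

which proves (b).

Finally, an affine function of $u$ takes arbitrary values at two distinct inputs. Variations localized near the vertices therefore change the rest equations arbitrarily. The arc equations are then adjusted by (a). ◁

**Proof of Theorem 2.1:** Let $\Sigma=(f,h)$ satisfy (P), and suppose that (2.5) fails at $x_0$ for a word $w$ covered by (a) or (b). By Lemmas 4.1 and 4.2, it suffices to construct a certificate for $\Sigma$.

*Part 1: failure of injectivity.* Let $\bar x_0\ne x_0$ and $H_w(\bar x_0)=H_w(x_0)$. Then $\bar x_i\neq x_i$ for all $i$. Join the points $x_i$ and $\bar x_i$ by an undirected *link*, and regard a repeated link as a cycle. The incidence matrix of a forest has full row rank, and the values of $\delta h$ at distinct points are arbitrary. Hence, for any links that form a forest, the equations

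$$h(x_i)-h(\bar x_i)=0 \tag{4.3}$$

have a surjective derivative with respect to $h$.

If all $N+1$ links form a forest, then (4.3) with the unknowns $(x_0,\bar x_0,w)$ is a certificate by (2.4).

Otherwise, let link $K$ be the first to close a cycle, so that $1\le K\le N$. Then $x_K$ and $\bar x_K$ belong to $S=\{x_i,\bar x_i:i<K\}$. Form the graph of the first $K$ steps of both trajectories. It has $V\le2K$ vertices and at most $K$ input values.

Take the equations (4.1) together with (4.3) for $i<K$. The derivative is onto: vary first $f$ and then $h$. By (4.2), the excess is at most

$$(m+2-p)K-\beta. \tag{4.4}$$

This is negative unless $p=m+2$ and $\beta=0$. In that case all the steps are moving, and one more independent equation is needed. Let $l_e$ and $\bar l_e$ be the numbers of times that the first steps from $x_0$ and from $\bar x_0$ traverse the arc $e$. Then

$$\sum_el_e\theta_e=\tau_0=\sum_e\bar l_e\theta_e. \tag{4.5}$$

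If $\tau_0\in\mathcal T$, append the first equation in (4.5), with $\tau_0$ as a constant.

If instead the first step from $x_0$ is not resonant, it leaves $x_0$ once more than it enters $x_0$. The first step from $\bar x_0$ does not, because $\bar x_0\ne x_0$. Hence $l\ne\bar l$, and we append the equation $\sum_e(l_e-\bar l_e)\theta_e=0$.

In both cases the derivative stays onto, by varying the durations first. The excess is now negative.

*Part 2: failure of the rank condition.* Let $v_0\ne0$ and $DH_w(x_0)v_0=0$. Put $v_{i+1}=D_x\phi(\tau_i,x_i,u_i)v_i$. Then $v_i\ne0$ and

$$Dh(x_i)v_i=0. \tag{4.6}$$

Call an index $k$ *dependent* if $v_k\in\mathrm{span}\{v_i:i<k,\ x_i=x_k\}$. The Jacobians of $\delta h$ at distinct points are arbitrary. So if no index below $K$ is dependent, the equations (4.6) for $i<K$ have a surjective derivative with respect to $h$.

If there is no dependent index, normalize one coordinate of $v_0$ to one. Then (4.6) with the unknowns $(x_0,v_0,w)$ is a certificate by (2.4).

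Otherwise, let $K\ge1$ be the first dependent index. Then $x_K\in S=\{x_0,\dots,x_{K-1}\}$, and we form the graph of the first $K$ steps. Let $K_0$ be the number of stationary steps among them. Each vertex starts a moving step or carries a kept rest, so

$$V\le K-K_0+\beta. \tag{4.7}$$

To the unknowns of (4.1) add the $K_0$ durations of the stationary steps and the $n-1$ free coordinates of $v_0$. Each $v_i$ is obtained from $v_0$ by a product of matrices $\Phi_e$ and $\exp(\tau_jD_xf(x_j,u_j))$, so it is a function of $f$ and the unknowns. These matrices are invertible. We may therefore use, in place of $v_0$, the normalized vector at any passage of the trajectory through a vertex.

Take the equations (4.1) together with (4.6) for $i<K$. The derivative is onto, and by (4.2) and (4.7) the excess is at most

$$(m+1-p)K+(n-1)\bigl(1-(E-V)\bigr). \tag{4.8}$$

If $E>V$, this is negative and we have a certificate.

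*Part 3: the remaining case $E=V$.* We extract further equations from the dependence of $v_K$. Let $i_1<\dots<i_d$ be the indices $i<K$ with $x_i=x_K=:s$. Write $v_K=\sum_{j=1}^dc_jv_{i_j}$, and add $c_1,\dots,c_d$ to the unknowns.

We construct a real entire function $g\not\equiv0$, a matrix $B\in\Re^{\nu\times\nu}$ and a vector $\eta\in\Re^\nu$, where $\nu\in\{n-1,n\}$, such that

$$g(B)\eta=0. \tag{4.9}$$

The function $g$ will depend smoothly on the unknowns and not on $\Sigma$. In addition:

**(F)** *$B$ can be changed by an arbitrary matrix through variations of $f$ that change neither $\eta$ nor the left sides of (4.1).*

Suppose first that the edge leaving $s$ is a rest $(s,u)$. Then the steps $i_1,\dots,K-1$ are all stationary with input $u$. Let $r_j$ be the time from sample $i_1$ to sample $i_j$, and let $r>r_d$ be the time from sample $i_1$ to sample $K$. Use $v_{i_1}$ as the unknown vector, and set

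$$B=D_xf(s,u),\qquad\eta=v_{i_1},\qquad g(\lambda)=\exp(r\lambda)-\sum_jc_j\exp(r_j\lambda).$$

Then (4.9) holds with $\nu=n$. For (F), use a variation localized near $s$ and equal to $Y(x-s)$ there. It changes $B$ by $Y$, and its effect on the arc equations is cancelled by Lemma 4.3(a).

Suppose next that the edge leaving $s$ is an arc. The trajectory can never leave a vertex whose only edge is a rest. Hence, between samples $i_1$ and $K$, it runs round a single simple cycle of arcs. Let $r_j$ and $r>r_d$ now be the numbers of turns from sample $i_1$ to samples $i_j$ and $K$, and set

$$g(\lambda)=\lambda^r-\sum_jc_j\lambda^{r_j}.$$

For any vertex $s_*$ of the cycle, let $M$ be the product of the matrices $\Phi_e$ over one turn from $s_*$. Let $v$ be the transport of $v_{i_1}$ to $s_*$, and use it as the unknown vector. Then $g(M)v=0$. Call a vertex of the cycle a *corner* if the incoming and outgoing velocities there are linearly independent.

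* If there is a corner, let $\alpha_1\ne\alpha_2$ be the arcs entering and leaving it, and let $s_*$ be the source of $\alpha_1$. The vectors $b_1=f(s_*,u_{\alpha_1})$ and $b_2=\Phi_{\alpha_1}^{-1}f(s_{\alpha_2},u_{\alpha_2})$ are independent. Lemma 4.3(b), applied to these two arcs, changes $M$ by $M(Y_1+Y_2)$ for any $Y_1,Y_2$ with $Y_1b_1=Y_2b_2=0$. Every matrix is such a sum. So (4.9) and (F) hold with $B=M$, $\eta=v$ and $\nu=n$.

* If there is no corner, take $s_*=s$ and let $b$ be the outgoing velocity there. Then $Mb$ is a non-zero multiple of $b$. Set $B=\Pi_bMJ$, $\eta=\Pi_bv$ and $\nu=n-1$. We have $\Pi_bM=B\Pi_b$, so $B$ is invertible and (4.9) holds. Lemma 4.3(b), applied to the first arc with $Y=JR\Pi_b$, changes $B$ by $BR$ for any matrix $R$. This gives (F).

We now turn (4.9) into $\nu$ independent equations.

If $\eta=0$, there is no corner and $v$ is parallel to $b$. Append the equation $\Pi_bv=0$. The variations of the normalized vector $v$ fill a hyperplane that does not contain $b$, so they change $\Pi_bv$ arbitrarily. They do not affect (4.1).

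If $\eta\ne0$, let $\mu$ be the real monic polynomial of least degree $q\ge1$ with $\mu(B)\eta=0$. Each root of $\mu$ is an eigenvalue of $B$ on the span of $\eta,B\eta,\dots$. Since $g(B)$ vanishes on this span, each root is a zero of $g$.

For each distinct real root of $\mu$, and each conjugate pair, add one real, respectively complex, unknown $\lambda$. Append for it the equation $g^{(k)}(\lambda)=0$, where $k+1$ is the order of this zero of $g$. These additions leave the excess unchanged, and each new equation has a non-zero derivative in its own unknown. Regard $\mu$ as a function of these unknowns, with fixed multiplicities, and append

$$\mu(B)\eta=0. \tag{4.10}$$

The vectors $\eta,\dots,B^{q-1}\eta$ are independent. A change $\delta B$ that annihilates all but the last of them changes the left side of (4.10) by $\delta B\,B^{q-1}\eta$, which is arbitrary.

The derivative of the full set of equations is onto. Indeed, we adjust in turn:

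1. the root equations, if any, by varying the roots;
2. the equations (4.1), by varying $f$;
3. the $\nu$ appended equations, by (F) or by varying $v$;
4. the equations (4.6), by varying $h$.

No adjustment affects an earlier group. By (4.8), $d\le K$ and $\nu\ge n-1$, the excess is at most

$$(m+1-p)K+(n-1)+d-\nu\le(m+2-p)K. \tag{4.11}$$

The left side is negative unless $p=m+2$, $d=K$ and $\nu=n-1$. In that case $x_0=\dots=x_K$ and the steps are moving, so the first step is resonant. Hypothesis (b) then gives $\tau_0\in\mathcal T$. We append the first equation in (4.5) and adjust it before all the others by varying the durations. This makes the excess negative.

A certificate has been found in every case. ◁

**Proof of Theorem 2.2:** Let $\mathcal W=([T_0,T]\times U)^N$. If $T<T^*$, no step from $X$ with input in $U$ and duration at most $T$ is resonant. Thus in each of the stated cases (2.5) holds on the compact set $X\times\mathcal W$. We claim that for some $\kappa>0$

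$$|x-\bar x|\le\kappa|H_w(x)-H_w(\bar x)|,\quad\text{for all }x,\bar x\in X,\ w\in\mathcal W. \tag{4.12}$$

Otherwise there are convergent sequences $x^j\ne\bar x^j$ and $w^j$ along which $|H_{w^j}(x^j)-H_{w^j}(\bar x^j)|/|x^j-\bar x^j|$ tends to zero. Distinct limits of $x^j$ and $\bar x^j$ contradict the first part of (2.5). If the limits are equal, any limit point of $(x^j-\bar x^j)/|x^j-\bar x^j|$ is a unit vector in the kernel of the limiting Jacobian. This contradicts the second part.

For $k\ge N$, the true state $x(t_{k-N})$ is a candidate in (2.7). By (4.12) and the triangle inequality,

$$|\hat x_k-x(t_{k-N})|\le2\kappa\sqrt{N+1}\max_{k-N\le j\le k}|\xi(t_j)|.$$

Let $L$ be a Lipschitz constant of $f(\cdot,u)$ on $X$ for all $u\in U$. On $[t_k,t_{k+1})$, the estimate $z$ is the solution of (2.1) that passes through $\hat x_k$ at time $t_{k-N}$. Gronwall's inequality gives (2.8) for $t\ge t_N$, without its first term, with

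$$\gamma=2\kappa\sqrt{N+1}\exp(L(N+1)T).$$

For $t<t_N\le NT$ it gives $|z(t)-x(t)|\le\exp(LNT)|z_0-x(0)|$. Hence (2.8) holds with $\Omega=\exp((L+\sigma)NT)$. ◁

**Proof of Theorem 2.3:** A zero of a $C^1$ map at which the derivative is onto persists under $C^1$-small perturbations. In each case we construct an input-affine system for which the required equations have such a zero.

(i) Let $f_0$ be the vector field (3.1) in the variables $(x_1,x_2)$, completed by $\dot x_j=-x_j$ for $j\ge3$. It points strictly inwards on $|x|=2$. The unit circle in the $(x_1,x_2)$-plane is a closed orbit of period $2\pi$, and $1$ is a simple multiplier of this orbit. For vector fields $G_j$ with compact support in $|x|<2$, set

$$f(x,u)=f_0(x)+\sum_{j=1}^mu_j\bigl(DG_j(x)f_0(x)-Df_0(x)G_j(x)\bigr).$$

Here $u_j$ denotes the $j$-th component of $u$. Assumption (H) holds for all nearby systems. Consider the equations

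$$\phi(\theta,x,u)-x=0,\qquad h(x)-h(\phi(r,x,u))=0 \tag{4.13}$$

at $(x,\theta,r,u)=(e_1,2\pi,\pi,0)$. The first has a surjective derivative in $(x,\theta)$, because the multiplier $1$ is simple.

Along the circle, $G_j$ is a periodic solution of the linearized equation with $\delta u_j=1$. Hence the kernel of the derivative of the first equation contains variations that move the pair $(x,\phi(r,x,u))$ by

$$(f_0(e_1),f_0(-e_1)),\qquad(0,f_0(-e_1)),\qquad(G_j(e_1),G_j(-e_1)),\ \ j=1,\dots,m.$$

Choose the $G_j$ so that these vectors span a space $W$ of dimension $\min(m+2,2n)\ge p$. Choose $h$ with $h(e_1)=h(-e_1)$ such that $[Dh(e_1),-Dh(-e_1)]$ maps $W$ onto $\Re^p$. The derivative of (4.13) is then onto. For every nearby system, the solutions from $x$ and from $\phi(r,x,u)$ have the required properties.

(ii) Let $f(x,u)=e_1+\sum_ju_j((1-x_2)a_j+x_2b_j)$, where $x_2$ and $u_j$ denote components. Choose $a_j,b_j\in\Re^n$ so that $(e_1,e_1)$ and the pairs $(a_j,b_j)$ span a space $W\subseteq\Re^{2n}$ of dimension $r=\min(m+1,2n)$.

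Start from the states $0$ and $e_2$, with zero inputs and all intervals equal to $T/2$. The $2N+2$ sampled points $x_i,\bar x_i$ are distinct. By varying the two initial states and the word, the pairs $(x_i,\bar x_i)$ can be changed by $\zeta+\omega_i$, for arbitrary $\zeta\in W^\perp$ and $\omega_0,\dots,\omega_N\in W$.

Let $h$ vanish at all sampled points. The matrices $C_i=[Dh(x_i),-Dh(\bar x_i)]$ can be prescribed freely. If $p\le r$, let each $C_i$ map $W$ onto $\Re^p$. Otherwise $r=m+1$, and the failure of (2.4) reads

$$(N+1)(p-r)\le\dim W^\perp.$$

In that case let $C_i$ read the $r$ coordinates of $\omega_i$ and $p-r$ coordinates of $\zeta$, using disjoint sets of coordinates of $\zeta$ for different $i$.

In both cases the equation $H_w(x)-H_w(\bar x)=0$ has a surjective derivative in $(x,\bar x,w)$. After a small perturbation the sampled points remain distinct, so no step is resonant.

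(iii) Let $f(x,u)=F(x)+u_1(e_1+\dots+e_n)$, where $F(0)=F(e_1)=0$ and

$$DF(0)=-\mathrm{diag}(1,\dots,n),\qquad DF(e_1)=-\mathrm{diag}(n+1,\dots,2n).$$

Choose $h$ with $h(0)=h(e_1)$ and $[Dh(0),-Dh(e_1)]$ of rank $p$. The linearization at $(0,e_1)$ of two copies of the system, driven by the same input, is controllable. So some $2n$-dimensional space of continuous inputs on $[0,T]$ steers it from zero to every point of $\Re^{2n}$.

Take as unknowns the two initial states and an input in this space. Require that the initial states have equal outputs, and that both solutions return to their initial states at time $T$. The derivative is onto: vary first the initial states and then the input. For every nearby system, the periodic extension of the resulting input has the required property. ◁

## 5. Concluding Remarks

For generic systems with held inputs on compact invariant sets, the existence of an intrinsic maximum sampling period is governed by the number of outputs. With $m+2$ outputs such a bound can come only from closed orbits. With $m+3$ outputs there is none, so any bound required by a particular design belongs to that design.

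Several limitations remain. Genericity does not certify a given model, for which (2.5) must be checked as in Section 3. The gain $\gamma$ is not explicit and may grow quickly with $T$. The observer also solves a global minimization in $n$ variables at each sample. It would be useful to quantify the growth of $\gamma$, and to decide whether predictors as simple as those of [10] can reach the same sampling periods.
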